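# The efficient frontier for weakly correlated assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best and Hlouskova showed that the no short sales efficient frontier for $n$ uncorrelated assets with distinct expected returns has exactly $n$ parametric intervals. This paper determines how far that bound extends to correlated assets. Suppose that the covariance matrix is positive definite, that all correlations are at most $\rho$ in absolute value, and that the standard deviations differ by a factor of at most $\kappa$. Put $\alpha=(1+\rho)/((1+\kappa)\rho)$ and $m=\lfloor\alpha\rfloor+1$. For $n\le m$ there are still at most $n$ intervals. For every $n>m$ we construct a problem with at least $n-1+2^{n-m}$ intervals. When $n\le 26\alpha/25$ this is within a factor of two of the worst case, and it is exactly the worst case if also $m-\alpha\le 1/2$. For all $n>m$, the binary logarithm of the worst case number of intervals is $n-\alpha+O(\sqrt n\log n)$. The error term improves to $O(\log^3 n)$ when $\rho\le 1/(300\sqrt n\ln 2n)$.

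**Key words:** Parametric quadratic programming, mean-variance portfolio selection, efficient frontier, corner portfolios, mutual coherence.

## 1 Introduction

With no short sales, the mean-variance portfolio selection problem of Markowitz (1956) is

$$\min\{-t\mu'x+\tfrac12x'\Sigma x\mid l'x=1,\ x\ge0\}.\tag{1.1}$$

Here $\mu$ contains the expected returns of $n$ assets, $\Sigma$ is their positive definite covariance matrix, $l$ is a vector of ones and prime denotes transposition. The optimal solution $x(t)$ is piecewise linear in $t>0$. The maximal intervals of positive length on which it is affine are the *parametric intervals*. Each gives one piece of the efficient frontier and costs a parametric quadratic programming method at least one step.

Best and Hlouskova (2000) solve (1.1) in closed form when $\Sigma$ is diagonal and the $\mu_i$ are distinct. They find that there are $n$ parametric intervals and that an asset which has been reduced to zero is not held again as $t$ increases. They call the assumption of uncorrelated assets "unduly restrictive", and they point out that in general there are $2^n$ candidates for the active set. We ask how much correlation their count can tolerate, and how the worst case moves from $n$ towards $2^n$ once that amount is exceeded.

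Earlier work treats the two extremes. Cottle (1972) and Kaneko (1977) study monotone solutions of parametric linear complementarity problems, and Pang and Chandrasekaran (1985) give conditions under which $n$ pivots suffice. Related results are known for the lasso, whose non-negative version is a rescaling of (1.1); see Schmelzer and Hastie (2026). Consider unit length predictors with inner products at most $\rho$ in absolute value. Donoho and Tsaig (2008) show that the lasso homotopy recovers a $k$-sparse solution in $k$ steps if $k\le(1+1/\rho)/2$. Duan et al. (2011) show that the whole path is monotone if $\rho\le1/(2n-3)$. At the other extreme, exponentially long paths are constructed by Murty (1978), Fathi (1979), Gärtner, Jaggi and Maria (2012), and Mairal and Yu (2012). Those constructions do not keep the correlations small. We know of no earlier determination of the worst case between the two extremes in terms of $\rho$.

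Our results concern the following quantity. Let $s_i=\sqrt{\Sigma_{ii}}$, $0<\rho<1$ and $\kappa\ge1$. Let $N(n,\rho,\kappa)$ be the largest number of parametric intervals of (1.1) over all $\mu$ and all positive definite $\Sigma$ with $|\Sigma_{ij}|\le\rho s_is_j$ and $s_i\le\kappa s_j$ for $i\ne j$. Define

$$\alpha=\frac{1+\rho}{(1+\kappa)\rho},\qquad m=\lfloor\alpha\rfloor+1.\tag{1.2}$$

Section 2 shows that $N=n$ for $n\le m$. For $\kappa=1$ this is the condition of Duan et al., and the extension to other $\kappa$ is routine. The new results begin in Section 3, where we prove that

$$N(n,\rho,\kappa)\ge n-1+2^{n-m}\quad\text{for all }n>m.\tag{1.3}$$

Thus the bound of Best and Hlouskova fails with the first asset beyond $m$.

In Section 4 we prove that (1.3) is an equality when $n\le26\alpha/25$ and $m-\alpha\le1/2$. Without the second condition it is within a factor of two of the truth. For example, with equal variances and correlations at most $0.001$, the worst case is exactly $501$ intervals for $501$ assets, $1{,}534$ for $511$ assets and $524{,}807$ for $520$ assets.

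Section 5 removes the upper limit on $n$. For $n>m$ we show that $\log_2N=n-\alpha+O(\sqrt n\log n)$, and that the error is $O(\log^3n)$ when $\rho\le1/(300\sqrt n\ln2n)$. In particular, for fixed $c>0$ and $\kappa$,

$$\lim_{n\to\infty}\frac1n\log_2N(n,c/n,\kappa)=\max\Big\{0,\ 1-\frac1{(1+\kappa)c}\Big\}.\tag{1.4}$$

Section 6 concludes.

## 2 Bounded correlations and the efficient frontier

Multiplying $\Sigma$ by a positive constant only rescales $t$. The matrices in the definition of $N$ may therefore be taken to satisfy the following assumption, which is in force throughout.

**Assumption 2.1.** (a) $\Sigma$ is positive definite, (b) $|\Sigma_{ij}|\le\rho s_is_j$ for $i\ne j$, (c) $1/\kappa\le s_i\le1$ for $i=1,\dots,n$.

Define

$$d_i=1/s_i,\quad D=\operatorname{diag}(d),\quad q=D\mu,\quad R=D\Sigma D=I+E.$$

Then $R$ is positive definite, $E_{ii}=0$, $|E_{ij}|\le\rho$ and $1\le d_i\le\kappa$. Conversely, any such $R$ and $d$, together with any $q$, come from data satisfying Assumption 2.1. Sets used as subscripts select subvectors and submatrices, and $w^+$ is the componentwise positive part of $w$.

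We first replace (1.1) by a problem with no budget constraint:

$$\min\{-(q+\tau d)'z+\tfrac12z'Rz\mid z\ge0\},\qquad \tau\in\mathbb R.\tag{2.1}$$

Its solution $z(\tau)$ is the projection of $R^{-1}(q+\tau d)$ onto the non-negative orthant in the norm defined by $R$, and so is continuous in $\tau$. The Karush-Kuhn-Tucker (KKT) conditions say that $z$ and $v=Rz-q-\tau d$ are non-negative and complementary. With $w=z-v$ they become

$$w=q+\tau d-Ez,\qquad z=w^+.\tag{2.2}$$

Let $S(\tau)=\{i\mid w_i(\tau)>0\}$ be the set of assets held.

For any $S\subseteq\{1,\dots,n\}$, let $z^S(\tau)$ equal $R_{SS}^{-1}(q_S+\tau d_S)$ on $S$ and zero elsewhere, and let $w^S(\tau)=q+\tau d-Ez^S(\tau)$. Then $S(\tau)=S$ if and only if $w^S(\tau)$ is positive on $S$ and non-positive elsewhere, and in that case $w(\tau)=w^S(\tau)$. Hence $I_S=\{\tau\mid S(\tau)=S\}$ is an interval. We say that $S$ is *visited* if $S\neq\emptyset$ and $I_S$ has positive length.

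The following correspondence is well known; compare Schmelzer and Hastie (2026).

**Lemma 2.1.** *The equation $t=1/(d'z(\tau))$ defines a continuous decreasing bijection from $(-\max_i\mu_i,\infty)$ to $(0,\infty)$, and $x(t)=tDz(\tau)$. The number of parametric intervals of (1.1) equals the number of visited sets.*

*Proof:* We have $z(\tau)=0$ exactly when $\tau\le-\max_i\mu_i$. On $I_S$ with $S\ne\emptyset$, the function $d'z(\tau)$ is affine with slope $d_S'R_{SS}^{-1}d_S>0$. This gives the bijection. The vector $tDz(\tau)$ satisfies the KKT conditions for (1.1), with multiplier $-t\tau$ for the budget constraint and multipliers $tD^{-1}v$ for the bounds.

On $I_S$, $1/t$ is a non-constant affine function of $\tau$. Hence $t\tau$, and therefore $tDz^S(\tau)$, is affine in $t$. On the other hand, a non-negative affine vector function has constant support in the interior of its domain. Different visited sets therefore give different parametric intervals. □

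We next bound the slopes. Let $u^S$ and $g^S$ be the derivatives of $z^S$ and $w^S$, each multiplied by $\rho\alpha$. They do not depend on $q$, and

$$g^S=\rho\alpha d-Eu^S,\qquad u^S_i=g_i^S\ \ (i\in S),\qquad u_i^S=0\ \ (i\notin S).\tag{2.3}$$

Call $S$ *critical* if $g^S$ has a negative component. Define

$$X^S=\|u^S\|_1-\alpha,\qquad\gamma=\frac{\rho}{1+\rho}=\frac1{(1+\kappa)\alpha}\le\frac1{2\alpha}.\tag{2.4}$$

**Lemma 2.2.** *For every $S$ and every $i$,*

(a) $|u_i^S|\le1+\gamma X^S$,

(b) $g_i^S\ge-\rho X^S$,

(c) *if $S$ is critical, then $X^S>0$ and $|S|\ge m$.*

*Proof:* Omit the superscript. Since $E_{ii}=0$, (2.3) gives $|u_i|\le\rho\alpha\kappa+\rho(\alpha+X-|u_i|)$. Part (a) follows because $\rho\alpha(1+\kappa)=1+\rho$. Also $g_i\ge\rho\alpha-\rho(\alpha+X)$, which is (b).

If $S$ is critical, then $X>0$ by (b). If in addition $|S|\le\alpha$, then (a) gives $\alpha+X\le\alpha(1+\gamma X)\le\alpha+X/2$, a contradiction. □

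**Theorem 2.1.** *Let Assumption 2.1 hold and let $n\le m$. Then*

(a) *if $x_i(t)=0$ for some $t>0$, then $x_i$ is zero for all larger $t$,*

(b) $N(n,\rho,\kappa)=n$.

*Proof:* Suppose that $g^S_j<0$. By Lemma 2.2(c), $S=\{1,\dots,n\}$. Let $T=S\setminus\{j\}$. Eliminating $u^S_T$ from $Ru^S=\rho\alpha d$ gives

$$(1-R_{jT}R_{TT}^{-1}R_{Tj})\,u_j^S=g_j^T.$$

The first factor is positive, so $T$ is critical. This contradicts Lemma 2.2(c).

Thus no set is critical and $w(\tau)$ is non-decreasing. Part (a) now follows from Lemma 2.1. The visited sets form a chain, so there are at most $n$ of them. There are exactly $n$ when $\Sigma=I$ and the $\mu_i$ are distinct. □

For $n\ge2$, the condition $n\le m$ is equivalent to $\rho\le1/((1+\kappa)(n-1)-1)$.

*Remark 2.1.* For $d=l$, problem (2.1) is the non-negative lasso with Gram matrix $R$ and penalty $-\tau$. Adding a multiple of $l$ to $q$ translates $\tau$, so all breakpoints can be moved to positive penalties. Hence $N(n,\rho,1)$ is also the largest number of non-zero segments of a non-negative lasso path with $n$ linearly independent unit predictors of mutual coherence at most $\rho$.

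## 3 Frontiers with many parametric intervals

In this section $n=m+k$ with $k\ge1$. The example has a core $K=\{k+1,\dots,n\}$ of $m$ low variance assets which hedge one another. The assets in $J=\{1,\dots,k\}$ have high variance and are positively correlated with the core. Once the core is held, this correlation almost exactly cancels the term $\tau d_j$ in (2.2) for $j\in J$. Very small correlation adjustments then decide which assets of $J$ are held. We choose them so that every subset of $J$ occurs.

**Theorem 3.1.** *Let $0<\rho<1$, $\kappa\ge1$ and $n>m$. There are a matrix $\Sigma$ satisfying Assumption 2.1 and a vector $\mu$ with distinct components for which (1.1) has at least $n-1+2^{n-m}$ parametric intervals.*

The proof embeds a triangular complementarity system, of the kind introduced by Murty (1978), in a symmetric one. The triangular system comes from the tent map. Define

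$$\omega_1(\tau)=2-\tau,\qquad\omega_{j+1}(\tau)=2|\omega_j(\tau)|-1,\quad j=1,\dots,k-1.$$

**Lemma 3.1.**

(a) *There are $k$-vectors $a,b$ and a strictly lower triangular matrix $L$ such that $\omega=a+\tau b-L\omega^+$ for all $\tau$.*

(b) *For each $T\subseteq J$ there is a $\tau_T\in(1,3)$ such that $\omega(\tau_T)$ is positive on $T$ and negative on $J\setminus T$. These numbers can be chosen so that $\tau_J$ is the smallest.*

*Proof:* Part (a) follows by induction from $\omega_{j+1}=4\omega_j^+-2\omega_j-1$.

For (b), set $\omega_k=\pm\frac12$ and then $\omega_j=\pm(1+\omega_{j+1})/2$ for $j=k-1,\dots,1$, taking the plus sign exactly for the indices in $T$. These numbers are non-zero, lie in $(-1,1)$ and satisfy the recursion. Put $\tau_T=2-\omega_1$. By backward induction, each $\omega_j$ is largest when $T=J$. □

*Proof of Theorem 3.1:* Let

$$\rho_0=\frac1{(1+\kappa)m-1},\qquad\beta=1-\frac{\rho_0}{\kappa}.$$

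Since $m>\alpha$, we have $0<\rho_0<\rho$ and $\beta>0$. For a small $\delta>0$ let $G=\operatorname{diag}(\delta,\delta^2,\dots,\delta^k)$ and $p=\rho_0(l-\beta Gb)$. Define

$$d_K=\kappa l,\qquad d_J=l,\qquad q_K=0,\qquad q_J=\beta Ga,$$

and let $R$ be the symmetric matrix with unit diagonal and

$$R_{ij}=\begin{cases}-\rho_0,& i,j\in K,\ i\ne j,\\ p_j,& i\in K,\ j\in J,\\ p_ip_j/(\kappa\rho_0)+\beta\delta^{j-i}L_{ji},& i,j\in J,\ i<j.\end{cases}\tag{3.1}$$

We first verify Assumption 2.1. As $\delta\to0$, the entries (3.1) tend to $-\rho_0$, $\rho_0$ and $\rho_0/\kappa$. They are therefore less than $\rho$ in absolute value for small $\delta$. The matrix $R_{KK}=(1+\rho_0)I-\rho_0ll'$ satisfies $R_{KK}l=\kappa m\rho_0l$. Hence it is positive definite and $l'R_{KK}^{-1}l=1/(\kappa\rho_0)$. Its Schur complement in $R$ is

$$M=R_{JJ}-pp'/(\kappa\rho_0).$$

Here $M_{jj}\to\beta$ and $M_{ij}=\beta\delta^{j-i}L_{ji}\to0$ for $i<j$. Thus $R$ is positive definite for small $\delta$.

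Now let $P=\beta^{-1}G^{-1}MG$. For $i<j$ we have $P_{ji}=L_{ji}$ and $P_{ij}=\delta^{2(j-i)}L_{ji}$. Consequently

$$P\to I+L\quad\text{as }\delta\to0.\tag{3.2}$$

Fix $T\subseteq J$. Let $\tau=\tau_T$, $z=z^{K\cup T}(\tau)$ and $v=Rz-q-\tau d$, and write $z_J=G\zeta$. The equation $v_K=0$ gives

$$z_K=\frac{\kappa\tau-p'z_J}{\kappa m\rho_0}\,l.\tag{3.3}$$

Substituting this into $v_J$ gives

$$v_J=Mz_J-q_J-\tau(l-p/\rho_0)=\beta G(P\zeta-a-\tau b).\tag{3.4}$$

Thus $\zeta$ is determined by $\zeta_{J\setminus T}=0$ and $P_{TT}\zeta_T=(a+\tau b)_T$.

By Lemma 3.1, the vector

$$(I+L)\omega^+-a-\tau b=\omega^+-\omega$$

is zero on $T$ and positive on $J\setminus T$. Since $(I+L)_{TT}$ is nonsingular, (3.2) implies $\zeta\to\omega^+$. For small $\delta$ we therefore have $z_T>0$, and (3.4) gives $v_{J\setminus T}>0$. Moreover $z_J\to0$, so (3.3) gives $z_K>0$.

Fix a $\delta$ for which these strict inequalities hold for all $T$. They continue to hold when $q$ and $\tau$ are changed slightly. Thus, for all $q$ in an open set, the $2^k$ sets $K\cup T$ are visited, and the first of them as $\tau$ increases is $\{1,\dots,n\}$.

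It remains to find $n-1$ further visited sets. Suppose that two components of $w(\tau)$ vanish at the same $\tau$. Then $q+\tau d=Rz-v$ is a linear combination of at most $n-2$ columns of $R$ and $I$. This confines $q$ to a finite union of proper subspaces. Choose $q$ in our open set outside these subspaces and outside the hyperplanes $q_i/d_i=q_j/d_j$, $i\neq j$. Then the $\mu_i$ are distinct and, by continuity of $w$, the set $S(\tau)$ changes by one asset at a time.

Since $S(\tau)$ starts as the empty set, sets of each size $1,\dots,n-1$ are visited before $\{1,\dots,n\}$. Each $I_S$ is an interval, so none of these sets is among the sets $K\cup T$. Lemma 2.1 completes the proof. □

Best and Hlouskova place no restriction on the variances. In that generality no correlation at all can be tolerated: for any $\rho>0$, taking $\kappa>1/\rho$ gives $m=1$ and at least $n-1+2^{n-1}$ intervals.

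*Remark 3.1.* Suppose that $\alpha$ is an integer and $\kappa>1$. Repeat the construction with a core of $\alpha=m-1$ assets, so that $\rho_0=\rho$, and with $-\omega$ in place of $\omega$. Lemma 3.1(a) then holds with $b_j=2^{j-1}>0$. Hence $0<p_j<\rho$ for small $\delta$, while the correlations within $J$ tend to $\rho/\kappa<\rho$. All sets $K\cup T$ are visited as before, and so $N\ge2^{n-m+1}$ in this case.

## 4 The exact number of intervals near the threshold

This section requires one further assumption.

**Assumption 4.1.** $m<n\le26\alpha/25$.

Under this assumption every covariance matrix has a core, as the example of Section 3 does. At least $m$ assets behave as they do in the uncorrelated case, never returning once they reach zero. The other assets can behave differently only while nearly $\alpha$ of the core assets are held.

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold. Then*

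(a) *there is a set $C$ of at least $m$ assets, depending only on $\Sigma$, such that for every $\mu$ and $i\in C$, if $x_i(t)=0$ for some $t>0$, then $x_i$ is zero for all larger $t$,*

(b) $N(n,\rho,\kappa)\le n-1+2^{n-m+1}$,

(c) *if $m-\alpha\le1/2$, then $N(n,\rho,\kappa)=n-1+2^{n-m}$.*

Remark 3.1 shows that some condition on $m-\alpha$ is needed in (c).

To identify the core, let $J$ now be the set of all $j$ such that $g_j^S<0$ for some $S\subseteq\{1,\dots,n\}$, and let $C$ be the complement of $J$. Both sets depend only on $\Sigma$. The next lemma contains the estimates for the theorem.

**Lemma 4.1.** *Let Assumptions 2.1 and 4.1 hold. Then $|C|\ge m$, and every critical set $S$ satisfies*

$$|S\cap C|>\alpha-\tfrac13(|C|-\alpha).\tag{4.1}$$

*Proof:* If no set is critical, then $|C|=n$ and there is nothing more to prove. Otherwise define

$$\bar X=\max_SX^S,\qquad\eta=\max_S\|u^S_J\|_1,\qquad\Gamma=\max_{S,T}\|u^S-u^T\|_1,\qquad H=1+\gamma\bar X,$$

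where $S$ and $T$ range over the critical sets. For the rest of the proof $S$ is critical. By Lemma 2.2, $\bar X>0$, $\|u^S\|_1>\alpha$ and $|u_i^S|\le H$.

Assumption 4.1 gives $1<n-\alpha\le\alpha/25$, so $\alpha>25$. From (2.4) and (1.2) we then obtain

$$n\gamma\le\frac{13}{25},\qquad\rho\le\frac1{49},\qquad\rho\alpha\le\frac{25}{49}.\tag{4.2}$$

Let $j\in J$ and choose $T$ with $g_j^T<0$. By (2.3), $g_j^S<g_j^S-g_j^T\le\rho\Gamma$. Together with Lemma 2.2(b), this gives

$$|u_j^S|\le\rho\max\{\Gamma,\bar X\},\qquad j\in J.\tag{4.3}$$

We use (4.3) twice, first to show that $J$ is small. Let $Y_0=nH-\alpha$. Then $\bar X\le Y_0$, so

$$Y_0=n-\alpha+n\gamma\bar X\le\frac{\alpha}{25}+\frac{13}{25}Y_0.$$

Thus $Y_0\le\alpha/12$, and (4.2) gives $\rho Y_0\le1/23$. Furthermore,

$$\sum_{i=1}^n(H-|u_i^S|)\le Y_0,\tag{4.4}$$

and every term of this sum is non-negative.

By Lemma 2.2(b), a negative component of $u^S$ has absolute value at most $\rho Y_0\le H/3$. Hence $0\le H-u_i^S\le2(H-|u_i^S|)$ for every $i$. It follows that $\|Hl-u^S\|_1\le2Y_0$, and so $\Gamma\le4Y_0$. Now (4.3) gives $|u_j^S|\le4/23$ for $j\in J$. Each $j\in J$ therefore contributes at least $19/23$ to (4.4), and

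$$\rho|J|\le1/19.\tag{4.5}$$

Next we make a similar estimate with $C$ in place of the set of all assets. Let $Y_1=|C|H-\alpha$. Then

$$0<\bar X\le Y_1+\eta.$$

For $i\in C$ we have $0\le u_i^S\le H$. Therefore

$$\|Hl-u_C^S\|_1=|C|H-\|u^S\|_1+\|u_J^S\|_1\le Y_1+\eta,$$

and hence $\Gamma\le2(Y_1+\eta)+2\eta$. By (4.3) and (4.5), $\eta\le(2Y_1+4\eta)/19$. This gives

$$\eta\le\tfrac2{15}Y_1,\qquad0<\bar X\le\tfrac{17}{15}Y_1.$$

Using (4.2) once more,

$$Y_1=|C|-\alpha+|C|\gamma\bar X\le|C|-\alpha+\tfrac{221}{375}Y_1.$$

Thus $0<Y_1\le\frac{375}{154}(|C|-\alpha)$. We conclude that $|C|>\alpha$, that is $|C|\ge m$, and that

$$\eta\le\tfrac{50}{154}(|C|-\alpha)\le\tfrac13(|C|-\alpha).\tag{4.6}$$

Finally, Lemma 2.2(a) gives

$$\alpha+X^S\le|S\cap C|(1+\gamma X^S)+\eta.$$

If $|S\cap C|\le\alpha-\eta$, the right-hand side is at most $\alpha+X^S/2$, which contradicts $X^S>0$. So $|S\cap C|>\alpha-\eta$, and (4.1) follows from (4.6). □

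*Proof of Theorem 4.1:* For $i\in C$ the function $w_i(\tau)$ is non-decreasing. Part (a) follows from Lemmas 2.1 and 4.1.

The sets $S(\tau)\cap C$ increase with $\tau$. Hence the values of $\tau$ for which $S(\tau)$ violates (4.1) form an interval. On this interval $S(\tau)$ is never critical, so all components of $w$ are non-decreasing. The visited sets that violate (4.1) thus form a chain. They are non-empty proper subsets of $\{1,\dots,n\}$, so there are at most $n-1$ of them.

Write $|C|=m+f$, where $f\ge0$. For the visited sets that satisfy (4.1), the integer $|S\cap C|$ takes at most $\lceil\frac43(|C|-\alpha)\rceil$ values. Each value determines $S\cap C$, and there are at most $2^{|J|}$ possibilities for $S\cap J$. The total number of visited sets is therefore at most

$$n-1+\big\lceil\tfrac43(f+m-\alpha)\big\rceil\,2^{n-m-f}.$$

For all integers $f\ge0$,

$$\lceil\tfrac43(f+1)\rceil\le2^{f+1},\qquad\lceil\tfrac43(f+\tfrac12)\rceil\le2^f.$$

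Since $m-\alpha\le1$, the first inequality gives (b). The second, together with Theorem 3.1, gives (c). □

**Corollary 4.1.** *Let $\rho$ and $\kappa$ depend on $n$ in any way. Then $N(n,\rho,\kappa)$ is bounded by a polynomial in $n$ if and only if $\max\{n-\alpha,0\}=O(\log n)$.*

*Proof:* Necessity follows from Theorem 3.1. If the condition holds, then $n\le26\alpha/25$ for all large $n$, and Theorem 2.1(b) or Theorem 4.1(b) applies. □

## 5 An arbitrary number of assets

We now drop Assumption 4.1, and Lemma 4.1 no longer supplies a single core. Instead, we divide the visited sets into relatively few classes, in each of which many assets are either always held or never held. This is enough to show that the example of Section 3 has the right exponent.

**Theorem 5.1.** *There is an absolute constant $c_0$ such that, for all $0<\rho<1$, $\kappa\ge1$ and $n>m$,*

(a) *if $\rho\le1/(300\sqrt n\ln2n)$, then*
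$$n-\alpha-1\le\log_2N(n,\rho,\kappa)\le n-\alpha+c_0\ln^3n,$$

(b) *without any further condition on $\rho$,*
$$n-\alpha-1\le\log_2N(n,\rho,\kappa)\le n-\alpha+c_0\sqrt n\ln n.$$

Fix data satisfying Assumption 2.1. For each visited set $S$ choose one $\tau\in I_S$, and let $W$ be the set of the resulting vectors $w(\tau)$. We say that $V\subseteq W$ *fixes* a set $A$ of assets if $\{i\in A\mid w_i>0\}$ is the same for all $w\in V$. For $a=0,\dots,n$, let $\Phi(a)$ be the largest size of a subset of $W$ that fixes some set of $a$ assets. Then $\Phi(0)$ is the number of parametric intervals, and

$$\Phi(a)\le2^{n-a}.\tag{5.1}$$

The following notation is used in the next two lemmas. Let $V$ be non-empty and fix $A$, where $|A|=a<\alpha$. Let $F$ be the complement of $A$, and put

$$\lambda=\alpha-a,\qquad b=\lceil\lambda/24\rceil.$$

Note that $|F|\ge\lceil\lambda\rceil\ge b$. For $w\in V$, let $\theta_1(w)\ge\dots\ge\theta_{|F|}(w)$ be the numbers $|w_j|$, $j\in F$, in decreasing order. Define

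$$\psi(w)=\theta_b(w)+\rho\sum_{\nu\ge b}\theta_\nu(w).\tag{5.2}$$

Let $w^*$ minimize $\psi$ over $V$. For $w\in V$, let $\Delta w=w-w^*$, and let $\Delta z$ and $\Delta\tau$ be the corresponding differences in $z$ and $\tau$.

The first lemma bounds the distance from $w^*$ in terms of $\psi(w)$, even though $\psi(w)$ ignores the $b-1$ largest components of $w_F$.

**Lemma 5.1.** *There are a vector $\tilde d$ and a matrix $\tilde E$ with $|\tilde E_{ij}|\le2\rho$ such that, for all $w\in V$,*

(a) $\Delta w_F=\Delta\tau\,\tilde d-\tilde E\Delta z_F$,

(b) *the number $h=2\rho\|\Delta z_F\|_1$ satisfies $h\le10\psi(w)$,*

(c) *$\psi(w)>0$ if $w\ne w^*$.*

*Proof:* Let $U=\{i\in A\mid w_i^*>0\}$. Since $V$ fixes $A$, we have $\Delta z_U=\Delta w_U$ and $\Delta z_{A\setminus U}=0$. Eliminating $\Delta z_U$ from $\Delta w=\Delta\tau\,d-E\Delta z$ gives (a), with

$$\tilde d=d_F-E_{FU}R_{UU}^{-1}d_U,\qquad\tilde E=E_{FF}-E_{FU}R_{UU}^{-1}E_{UF}.$$

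If $R_{UU}y=f$, then $(1+\rho)|y_i|\le\|f\|_\infty+\rho\|y\|_1$. Summing over $i\in U$ and using $a\gamma\le1/(1+\kappa)$ gives

$$\rho\|y\|_1\le\frac{a\gamma}{1-a\gamma}\|f\|_\infty\le\frac a{\kappa\alpha}\|f\|_\infty.$$

Applying this to $d_U$ and to the columns of $E_{UF}$, we obtain

$$\lambda/\alpha\le\tilde d_j\le1+\kappa,\qquad|\tilde E_{ij}|\le2\rho.\tag{5.3}$$

In particular, $\|\tilde E\Delta z_F\|_\infty\le h$.

Write $\psi=\psi(w)$. Let $T\subseteq F$ consist of the indices corresponding to $\theta_1,\dots,\theta_{b-1}$ for $w$ and for $w^*$. Then $|T|<\lambda/12$, so $F\setminus T$ is non-empty. Since $\psi(w^*)\le\psi$ and $|\Delta z_j|\le|\Delta w_j|\le|w_j|+|w_j^*|$,

$$\max_{j\in F\setminus T}|\Delta w_j|\le2\psi,\qquad2\rho\sum_{j\in F\setminus T}|\Delta z_j|\le4\psi.\tag{5.4}$$

Using (a) for one index $j\in F\setminus T$, together with (5.3), gives

$$|\Delta\tau|\le\frac\alpha\lambda(h+2\psi).\tag{5.5}$$

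Now use (a) for $i\in T$. Since $(1+\kappa)\alpha/\lambda\ge2$ and $\rho(1+\kappa)\alpha\le2$,

$$2\rho|\Delta z_i|\le2\rho\big((1+\kappa)|\Delta\tau|+h\big)\le\frac{3\rho(1+\kappa)\alpha}{\lambda}(h+2\psi)\le\frac6\lambda(h+2\psi).$$

Summing over $T$ and adding the second inequality of (5.4) gives $h\le\frac12(h+2\psi)+4\psi$. This is (b).

If $\psi=0$, then (b) and (5.5) give $\Delta\tau=0$, and so $w=w^*$. This proves (c). □

The second lemma gives a short description of the signs of the large components of $w$. It uses the sampling method of Maurey (see Pisier (1981)) and two standard facts.

- The average of $r$ independent random variables with values in $[-1,1]$ differs from its expectation by $\varepsilon$ or more with probability at most $2e^{-r\varepsilon^2/2}$ (Hoeffding (1963)).
- Any $k$ planes divide $\mathbb R^3$ into at most $\sum_{i=0}^3\binom ki$ open cells (Buck (1943)). For $k\le2n$ this is at most $(2n)^3$.

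**Lemma 5.2.** *Let $r\ge1$ and $1\le\nu\le|F|$ be integers. The number of $w\in V\setminus\{w^*\}$ satisfying*

$$r\,\theta_\nu(w)^2>1800\,\psi(w)^2\ln2n\tag{5.6}$$

*is at most $(2n)^{r+3}\Phi(a+\nu)$.*

*Proof:* Take such a $w$ and write $\theta=\theta_\nu(w)$ and $\psi=\psi(w)$. Both are positive. We have $\tilde E\Delta z_F=hy$, where $y$ is a convex combination of the columns of $\tilde E/(2\rho)$ and their negatives. There are at most $2n$ such signed columns, and their entries lie in $[-1,1]$.

Draw $r$ signed columns independently, with the weights of this combination as probabilities, and let $\hat y$ be their average. Put $\varepsilon=\theta/(30\psi)$. By (5.6), $2ne^{-r\varepsilon^2/2}<1$. Hence some list of $r$ signed columns has $\|\hat y-y\|_\infty\le\varepsilon$. Fix such a list and define

$$\hat w=w_F^*+\Delta\tau\,\tilde d-h\hat y,\qquad B_\pm=\{j\in F\mid\pm\hat w_j-\theta/2>0\}.$$

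By Lemma 5.1, $\|\hat w-w_F\|_\infty\le\theta/3$. Therefore $w$ is positive on $B_+$ and negative on $B_-$. Moreover, $B_+\cup B_-$ contains every $j\in F$ with $|w_j|\ge\theta$, so it has at least $\nu$ elements. The vectors $w$ that produce a given pair $(B_+,B_-)$ fix $A\cup B_+\cup B_-$. There are thus at most $\Phi(a+\nu)$ of them.

It remains to count the pairs. There are at most $(2n)^r$ lists. For a given list, the expressions $\pm\hat w_j-\theta/2$ are at most $2n$ fixed affine functions of $(\Delta\tau,h,\theta)\in\mathbb R^3$. A slight increase in $\theta$ makes all of them non-zero without changing which are positive. Each pair therefore arises in an open cell of the corresponding planes, and each list gives at most $(2n)^3$ pairs. □

*Proof of Theorem 5.1:* The lower bounds follow from Theorem 3.1, since $m\le\alpha+1$.

Suppose that $\rho\le1/(300\sqrt n\ln2n)$. Let $a<\alpha$, and take $V$ as above with $|V|=\Phi(a)$. Since $\rho\lambda\le\rho\alpha\le1$, (5.2) gives

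$$\psi(w)\le3\theta_b(w)+\rho\sum_{\nu>2\lambda}\theta_\nu(w).\tag{5.7}$$

We divide the vectors $w\in V\setminus\{w^*\}$ into two cases.

First suppose that $\theta_b(w)\ge\psi(w)/6$. Then (5.6) holds with $\nu=b$ and $r=r_0=\lfloor64800\ln2n\rfloor+1$. By Lemma 5.2 there are at most $(2n)^{r_0+3}\Phi(a+b)$ such vectors.

Otherwise, (5.7) gives $\rho\sum_{\nu>2\lambda}\theta_\nu(w)>\psi(w)/2$. Since $\sum_{\nu\le n}\nu^{-1/2}\le2\sqrt n$, there is a $\nu>2\lambda$ with

$$\theta_\nu(w)\ge\frac{\psi(w)}{4\rho\sqrt{n\nu}}.$$

For this $\nu$, (5.6) holds with $r=\lfloor28800\rho^2n\nu\ln2n\rfloor+1$. The bound on $\rho$ gives $28800\rho^2n\ln^22n\le0.32<\frac12\ln2$, so that $(2n)^{r+3}\le(2n)^42^{\nu/2}$. By Lemma 5.2 and (5.1), the number of vectors with this value of $\nu$ is at most

$$(2n)^4\,2^{\nu/2}\,2^{n-a-\nu}\le(2n)^4\,2^{n-a-\lambda}=(2n)^4\,2^{n-\alpha}.$$

Adding the first case, the at most $n$ values of $\nu$ in the second case, and $w^*$ itself, we obtain

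$$\Phi(a)\le(2n)^{r_0+3}\,\Phi(a+b)+(2n)^5\,2^{n-\alpha}.\tag{5.8}$$

Apply (5.8) repeatedly, starting from $a=0$ and continuing while $a<\alpha$. Each step increases $a$ by at least one and replaces $\lambda$ by at most $23\lambda/24$. After at most $24\ln n+2$ steps we have $a\ge\alpha$, and then $\Phi(a)\le2^{n-\alpha}$ by (5.1). Since $r_0+3\ge5$,

$$\Phi(0)\le\big(2(2n)^{r_0+3}\big)^{24\ln n+2}\,2^{n-\alpha}.$$

As $r_0=O(\ln n)$, this proves (a).

Part (b) follows from (a) when the condition in (a) holds. When it fails, $\alpha\le1/\rho<300\sqrt n\ln2n$, and (b) follows from $N\le2^n$. □

**Corollary 5.1.** *For fixed $c>0$ and $\kappa\ge1$, the limit (1.4) holds.*

*Proof:* For $\rho=c/n$ we have $\alpha/n\to1/((1+\kappa)c)$. Apply Theorem 2.1(b) when $n\le m$ and Theorem 5.1(b) when $n>m$. □

## 6 Conclusion

We studied the no short sales problem for a positive definite covariance matrix with correlations at most $\rho$ in absolute value and standard deviations within a factor $\kappa$. Two of the conclusions of Best and Hlouskova, that there are at most $n$ intervals and that assets remain at zero once they reach it, hold for all such data precisely when $n\le m$. For larger $n$ there can be $n-1+2^{n-m}$ or more intervals. This number is the exact maximum when $n\le26\alpha/25$ and $m-\alpha\le1/2$. For every $n>m$ its exponent is correct up to the error terms of Theorem 5.1.

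These are worst case statements. The examples use finely tuned data, and no attempt was made to optimize the constants in Section 5, which are large. We have not determined whether $N(n,\rho,\kappa)$ is within a polynomial factor of $2^{n-\alpha}$ for all $n>m$.

## References

Best MJ, Hlouskova J (2000) The efficient frontier for bounded assets. Mathematical Methods of Operations Research, Vol. 52, 195–212

Buck RC (1943) Partition of space. American Mathematical Monthly, Vol. 50, 541–544

Cottle RW (1972) Monotone solutions of the parametric linear complementarity problem. Mathematical Programming, Vol. 3, 210–224

Donoho DL, Tsaig Y (2008) Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. IEEE Transactions on Information Theory, Vol. 54, 4789–4812

Duan J, Soussen C, Brie D, Idier J, Wang Y-P (2011) A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell_1$ norm penalized least-square problem. arXiv:1104.3792

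Fathi Y (1979) Computational complexity of LCPs associated with positive definite symmetric matrices. Mathematical Programming, Vol. 17, 335–344

Gärtner B, Jaggi M, Maria C (2012) An exponential lower bound on the complexity of regularization paths. Journal of Computational Geometry, Vol. 3, 168–195

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, Vol. 58, 13–30

Kaneko I (1977) Isotone solutions of parametric linear complementarity problems. Mathematical Programming, Vol. 12, 48–59

Mairal J, Yu B (2012) Complexity analysis of the lasso regularization path. Proceedings of the 29th International Conference on Machine Learning; arXiv:1205.0079

Markowitz H (1956) The optimization of a quadratic function subject to linear constraints. Naval Research Logistics Quarterly, Vol. 3, 111–133

Murty KG (1978) Computational complexity of complementary pivot methods. Mathematical Programming Study, Vol. 7, 61–73

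Pang J-S, Chandrasekaran R (1985) Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Mathematical Programming Study, Vol. 25, 13–27

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé 5, École Polytechnique, Palaiseau

Schmelzer T, Hastie T (2026) The critical line algorithm and the constrained LASSO: one curve, two literatures. arXiv:2609.25704
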